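\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{On asymptotically Hadamard Cayley matrices\\ with unimodular complex coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a finite group of order $n$, we find unimodular complex coefficients whose Cayley matrix has all singular values equal to $(1+o(1))\sqrt n$, uniformly over groups as $n\to\infty$.
This determines the sharp asymptotic constant in the complex version of the group Spencer problem.
For $q\geq3$, the coefficients can be taken to be $q$th roots of unity at a relative cost of $O(1/q)$; we do not obtain the sharp constant for signs.
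\end{abstract}

\section{Introduction}

Given a finite group $G$ of order $n$ with left regular representation $\rho$, each $z\in\C^G$ determines a \textit{Cayley matrix}
\[
\sum_{g\in G}z_g\rho(g).
\]
Bandeira, Kunisky, Mixon, and Zeng~\cite{BKMZ} estimated the spectral norm of this matrix for Gaussian coefficients.
They also showed that for abelian groups and simple groups, some choice of signs $z_g$ gives norm $O(\sqrt n)$, and they asked about other groups.
This \textit{group Spencer problem} has since been solved by Bandeira and B\"olcskei~\cite{BB} and by Akbas and Sra~\cite{AS1}.

How small can the norm really be?
If $|z_g|=1$ for all $g$, then the squared singular values average to $n$.
The norm is therefore at least $\sqrt n$, with equality precisely for a complex Hadamard matrix.
Coming close to this bound requires nearly all of the singular values to nearly coincide, which is far from the behavior of a Gaussian Cayley matrix.
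Our main result is that, with complex phases, the bound is asymptotically attained in every finite group:

\begin{theorem}
\label{thm.main}
For every $\epsilon\in(0,1)$, there exists $n_0$ for which the following holds.
Every finite group $G$ of order $n\geq n_0$ admits $z\in\C^G$ with $|z_g|=1$ for all $g$ such that
\[
(1-\epsilon)\sqrt n
\leq\sigma_{\min}\bigg(\sum_{g\in G}z_g\rho(g)\bigg)
\leq\sigma_{\max}\bigg(\sum_{g\in G}z_g\rho(g)\bigg)
\leq(1+\epsilon)\sqrt n.
\]
Furthermore:
\begin{itemize}
\item[(a)]
The same holds with $\rho$ replaced by any projective unitary representation of $G$, with $z$ (but not $n_0$) depending on the representation.
\item[(b)]
For every $q\geq3$, each $z_g$ can be taken to be a $q$th root of unity if $\epsilon$ is replaced by $\epsilon+C/q$, where $C$ is a universal constant.
\end{itemize}
\end{theorem}

The proof uses no structure theory of finite groups.
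We run two random walks on the same sphere in $\C^G$, one on the unimodular vectors and one on the vectors with unitary Cayley matrix (after scaling).
Each walk drifts toward the origin at the same rate, and we arrange for their random increments to be nearly identical.
The difference between the walks then decays exponentially until it is small.

In the next section, we review what was previously known.
Section~3 proves a martingale inequality that converts mean-square errors into uniform ones.\footnote{Throughout, $a\lesssim b$ means that $a\leq Cb$ with $C$ universal. We call a quantity \textit{bounded} if it has an upper bound that is independent of the group and the representation, but may depend on other parameters.}
Section~4 constructs the walks, and Section~5 computes their drift by counting solutions to equations in $G$.
We prove Theorem~\ref{thm.main} in Section~6, and Section~7 discusses what remains open.

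\section{The limits of existing results}

Gaussian coefficients cannot deliver Theorem~\ref{thm.main}.
As shown in~\cite{BKMZ}, the complex Gaussian Cayley matrix decomposes into independent square Gaussian blocks.
Many small blocks cost a factor of $\sqrt{\log n}$ in the norm, while a large block has singular values that range from nearly zero to twice their root mean square.
The improved noncommutative Khintchine inequality of~\cite{BKNPW} detects the difference between these regimes, but neither regime is close to unitary.

Discrepancy methods remove the logarithm.
The results of~\cite{BB,AS1} are now special cases of the matrix Spencer theorem of Akbas and Sra~\cite[Theorem~1.2]{AS2}; see also~\cite{Kathuria,BK}.

\begin{proposition}
\label{prop.spencer}
Given symmetric $A_1,\ldots,A_n\in\R^{n\times n}$ with $\|A_k\|\leq1$, there exist signs $s_k$ such that $\|\sum_ks_kA_k\|\lesssim\sqrt n$.
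\end{proposition}

This gives neither the constant $1$ nor a bound on the smallest singular value.
We will use it only for a final rounding step.
Discrepancy with complex phases is studied for vectors in~\cite{KV,GK}.

For abelian groups, Theorem~\ref{thm.main} is classical and holds with $\epsilon=0$, thanks to quadratic phases; see~\cite{DS} for refinements.
It also follows from a theorem in symplectic topology~\cite{BEP,Cho} (see~\cite[Section~4]{FI} for an exposition):

\begin{proposition}
\label{prop.cho}
Every unitary matrix maps some vector with unimodular entries to a vector with unimodular entries.
\end{proposition}

Proposition~\ref{prop.cho} intersects two tori.
For a nonabelian group, the second torus is replaced by a product of unitary groups, and the proposition no longer applies.
Exact solutions in this setting are the nonabelian bent functions of~\cite{Poinsot}.
Examples come from Hadamard difference sets in special groups, but we know of no earlier existence result, exact or asymptotic, that covers all groups.

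Finally, there are sharp results for signs in particular cases.
Schmidt~\cite{Schmidt} obtained norm $(1+o(1))\sqrt n$ for elementary abelian $2$-groups.
The ultraflat Littlewood polynomials of~\cite{OpenAI}, which are real analogues of Kahane's polynomials~\cite{Kahane}, give both bounds for cyclic groups.
Without any group invariance, sign matrices with condition number $1+o(1)$ are constructed in~\cite{AJM}.

\section{Splitting a martingale between two algebras}

To treat part (a) at the same time, we allow $\rho$ to be twisted: $\rho(g)e_h:=\omega(g,h)e_{gh}$, where $\omega$ is a normalized $2$-cocycle with unimodular values.
The reader may take $\omega=1$.

Write $|x|$ for the Euclidean norm on $H:=\C^G$, and put $\langle x,y\rangle:=\frac1n\sum_gx(g)\overline{y(g)}$ and $\|x\|_2:=|x|/\sqrt n$.
For $M\in\C^{n\times n}$, put $\tau(M):=\frac1n\Tr M$ and $\|M\|_p:=(\tau|M|^p)^{1/p}$.
For a real-linear map $A$ between Euclidean spaces, put $\|A\|_{S_p}:=(\frac1n\Tr(A^\top A)^{p/2})^{1/p}$, with the trace taken over $\R$.
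Both families satisfy H\"older's inequality.
Define
\[
\lambda_0(x):=\operatorname{diag}(x),
\qquad
\lambda_1(x):=\frac1{\sqrt n}\sum_{g\in G}x(g)\rho(g).
\]
For each $i\in\{0,1\}$, we have $\tau(\lambda_i(x)\lambda_i(y)^*)=\langle x,y\rangle$, and $\A_i:=\lambda_i(H)$ is a unital $*$-algebra.
It acts on $\C^n$ by its regular representation, so it is unitarily equivalent to $\bigoplus_\pi I_{d_\pi}\otimes\C^{d_\pi\times d_\pi}$ with $\sum_\pi d_\pi^2=n$.
(For $i=0$, every $d_\pi$ is $1$.)
If $X_\pi$ are the blocks of $\lambda_i(x)$, then
\begin{equation}
\label{eq.plancherel}
|x|^2=\sum_\pi d_\pi\|X_\pi\|_F^2.
\end{equation}
Left or right multiplication by $M\in\A_i$ induces a map on $H$ with $S_p$ norm $2^{1/p}\|M\|_p$.

We call $\xi\in H$ \textit{standard} if its entries are independent circular complex Gaussians with $\E|\xi(g)|^2=1$.
By~\eqref{eq.plancherel}, the blocks $\Xi_\pi$ of $\Xi:=\lambda_i(\xi)$ have independent circular Gaussian entries of variance $1/d_\pi$, as in~\cite[Lemma~7]{BKMZ}.
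In particular,
\begin{equation}
\label{eq.ginibre}
\E\,\Xi\Xi^*=\E\,\Xi^*\Xi=I,
\qquad
(\E\|\Xi_\pi\|^p)^{1/p}\lesssim\sqrt p
\qquad(p\geq1).
\end{equation}

Our errors will be measured in the norm
\[
\|x\|_+:=\min\big\{\|\lambda_0(x_0)\|+\|\lambda_1(x_1)\|:x=x_0+x_1\big\}.
\]
The next lemma bounds this norm for martingales with no dependence on $n$.
Its proof alternates truncations in the two algebras, in the spirit of de~Leeuw, Kahane, and Katznelson~\cite{dLKK}.
Each truncation is performed by freezing, as in~\cite{LM} and~\cite{Cuculescu}.

\begin{lemma}
\label{lem.split}
Suppose $X=\int_0^1A_s\,dB_s$, where $B$ is a standard Brownian motion in $\R^m$ with respect to some filtration, and $A_s\colon\R^m\to H$ is real-linear and predictable.
\begin{itemize}
\item[(a)]
If $\|A_s\|\leq L$ always, then $\E\|X\|_+\lesssim L^{1/2}(\E\|X\|_2^2)^{1/4}$.
\item[(b)]
If $\E\int_0^1\|A_s\|_{S_8}^8\,ds\leq L^8$, then $\E\|X\|_+\lesssim L^{3/4}(\E\|X\|_2^2)^{1/8}$.
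\end{itemize}
\end{lemma}

\begin{proof}
For (a), we may take $L=1$.
Put $V_s:=\int_0^s\|A_r\|_{S_2}^2\,dr$, so that $\E\|X\|_2^2=\E V_1$.
Let $\kappa$ be the least constant such that $\E\|X\|_+\leq\kappa\alpha^{1/4}$ for all $\alpha>0$ and all such integrals with $V_1\leq\alpha$ almost surely.
It is finite since $\|x\|_+\leq\sqrt n\|x\|_2$ and $V_1\leq2$.

First, suppose only that $\E V_1\leq\alpha$.
Cut the integral at the times when $V_s$ reaches $\alpha,2\alpha,4\alpha,\ldots$.
For $k\geq1$, the piece that starts at level $2^{k-1}\alpha$ is present with probability at most $2^{1-k}$.
Conditioned on being present, it is an integral of the same type that accumulates at most $2^k\alpha$.
Hence
\begin{equation}
\label{eq.expected}
\E\|X\|_+\leq\kappa\alpha^{1/4}\Big(1+\sum_{k\geq1}2^{1-k}2^{k/4}\Big)\leq4\kappa\alpha^{1/4}.
\end{equation}
It remains to show that $\kappa\lesssim1$.

Fix $t>0$ and $i\in\{0,1\}$, and put $X_s:=\int_0^sA\,dB$.
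We maintain projections $q,q'\in\A_i$, initially zero.
Let $\Pi$ be the orthogonal projection of $H$ that corresponds to the map $M\mapsto M-(I-q)M(I-q')$ on $\A_i$, and let $dY=(I-\Pi)\,dX$ with $Y_0=0$.
Whenever the corner $(I-q)\lambda_i(Y)(I-q')$ reaches norm $t$, add to $q$ and $q'$ the projections onto its left and right singular spaces for the singular value $t$.
This happens at most $n$ times.
At all times, $\lambda_i(Y)$ is the sum of the corner and $t$ times a partial isometry from $q'$ to $q$.
Therefore
\begin{equation}
\label{eq.frozen}
\|\lambda_i(Y_1)\|\leq t,
\qquad
\tau(q)=\tau(q')\leq t^{-2}\|Y_1\|_2^2\quad\text{throughout},
\end{equation}
and $X-Y=\int\Pi\,dX$.

Now suppose $V_1\leq\alpha$ almost surely.
Apply this construction to $X$ with $i=0$, and then to what remains with $i=1$.
Marking the two runs with superscripts, we get
\[
X=Y^0+Y^1+X',
\qquad
X'=\int_0^1\Pi^1\Pi^0A\,dB.
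\]
Here $\Pi^0$ is a coordinate projection of complex rank $n\tau(q^0)$.
Also, $\Pi^1$ is dominated by the sum of left multiplication by $q^1$ and right multiplication by $(q^1)'$.
Since each $\rho(g)$ is unitary, every diagonal entry of $\Pi^1$ is then at most $2\tau(q^1)$.
It follows that
\[
\|\Pi^1\Pi^0A\|_{S_2}^2\leq\|\Pi^1\Pi^0\|_{S_2}^2\leq4\tau(q^0)\tau(q^1).
\]
The Burkholder--Davis--Gundy inequality gives $\E\|Y^i\|_2^4\lesssim\alpha^2$, and so~\eqref{eq.frozen} yields $\E\|X'\|_2^2\leq C^4\alpha^2/t^4$ for a universal $C$.
By~\eqref{eq.expected} and~\eqref{eq.frozen},
\[
\E\|X\|_+\leq2t+4C\kappa\alpha^{1/2}/t.
\]
Taking $t:=8C\alpha^{1/4}$ gives $\kappa\leq16C+\kappa/2$, which proves (a).

For (b), put $\delta^2:=\E\|X\|_2^2$, and split $A_s$ according to whether its singular values lie in $[0,L]$ or in $(2^{k-1}L,2^kL]$ for $k\geq1$.
The $k$th resulting integral has second moment
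\[
\lesssim\min\{\delta^2,2^{-6k}L^2\}\leq2^{-3k}L\delta.
\]
By (a), its expected norm is $\lesssim2^{-k/4}L^{3/4}\delta^{1/4}$.
Now sum over $k\geq0$.
\end{proof}

Taking $A$ to be constant shows that
\begin{equation}
\label{eq.gaussian}
\E\|\xi\|_+\lesssim1
\end{equation}
for standard $\xi$.
In words, the logarithm in the norm of a Gaussian Cayley matrix can be removed by changing each coefficient by $O(1)$.
For nonlinear functions of Gaussians, we will use the Clark--Ocone formula~\cite{Nualart}: if $\Phi$ is locally Lipschitz and $\Phi(B_1)$ and $D\Phi(B_1)$ are square integrable, then
\begin{equation}
\label{eq.clark}
\Phi(B_1)-\E\Phi(B_1)=\int_0^1\E[D\Phi(B_1)\mid B_s]\,dB_s.
\end{equation}

\section{A pair of coupled random walks}

Define the \textit{triple products} $[x,y,z]_i:=\lambda_i^{-1}(\lambda_i(x)\lambda_i(y)^*\lambda_i(z))$.
Explicitly,
\begin{equation}
\label{eq.triple}
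[x,y,z]_0(g)=x(g)\overline{y(g)}z(g),
\qquad
[x,y,z]_1(g)=\frac1n\sum_{ab^{-1}c=g}\omega'(a,b,c)\,x(a)\overline{y(b)}z(c),
\end{equation}
where $|\omega'|=1$.
Let $J^i_{x,z}$ denote the conjugate-linear map $y\mapsto[x,y,z]_i$.
H\"older's inequality gives
\begin{equation}
\label{eq.holder}
\|J^i_{x,z}\|_{S_p}\leq2\|\lambda_i(x)\|_{2p}\|\lambda_i(z)\|_{2p}.
\end{equation}

Fix an integer $N\geq2$ and a step size $h\in(0,1)$.
The state at time $t$ is a pair $u_0,u_1\in H$ such that $U_i:=\lambda_i(u_i)$ is unitary.
At time $0$, we draw $U_0$ and $U_1$ independently from Haar measure on the unitary groups of $\A_0$ and $\A_1$.
We usually suppress $t$, and we write $\E_t$ for expectation conditioned on everything up to the state at time $t$.

To take a step, put $J_i:=J^i_{u_i,u_i}$.
This is an isometric involution of $H$, and its $(-1)$-eigenspace is the tangent space to the $i$th unitary group at $u_i$.
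Draw a fresh standard vector $\xi_t$, and define
\[
w_0:=\xi_t,
\qquad
w_{k+1}:=-J_{k\bmod2}\,w_k,
\qquad
y_i:=\frac1{\sqrt{2N}}\sum_{k=i}^{2N-1+i}w_k.
\]
Conditioned on the past, each $w_k$ is standard.
The map $-J_i$ swaps the terms of $y_i$ in pairs, while the two sums differ only at their ends:
\begin{equation}
\label{eq.tangent}
J_iy_i=-y_i,
\qquad
y_0-y_1=\frac{w_0-w_{2N}}{\sqrt{2N}}.
\end{equation}
With $Y_i:=\lambda_i(y_i)$, the first identity says that $S_i:=Y_iU_i^*$ is skew-Hermitian.
The next state is
\[
U_i(t+1):=\exp(\sqrt h\,S_i)\,U_i.
\]
By~\eqref{eq.ginibre} and the triangle inequality, each block of $Y_i$ satisfies
\begin{equation}
\label{eq.moments}
(\E_t\|(Y_i)_\pi\|^p)^{1/p}\lesssim\sqrt{Np}.
\end{equation}
The drift of $U_i$ is approximately $-\frac h2\E_t[Y_iY_i^*]U_i$, and we want this to be $-\frac h2U_i$ for both values of $i$.
We record the discrepancy as
\[
\Delta_i:=\E_t[Y_iY_i^*]-I,
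\qquad
b_i:=\lambda_i^{-1}(\Delta_iU_i).
\]
The rest of this section shows that $b_i$ is regular enough for Lemma~\ref{lem.split}.
We begin with the initial state, handling the determinant as in~\cite{MM}.

\begin{lemma}
\label{lem.haar}
Haar measure on $\operatorname U(d)$ is the image of a standard real Gaussian vector under a map that is $O(d^{-1/2})$-Lipschitz for the Frobenius norm.
\end{lemma}

\begin{proof}
Let $\Omega$ be the convex set of traceless Hermitian $K$ whose eigenvalues satisfy $|\theta_j-\theta_k|<2\pi$ for all $j,k$.
By the Weyl integration formula, $e^{\mathrm iK}$ is Haar distributed on $\operatorname{SU}(d)$ when $K$ has density on $\Omega$ proportional to $e^{-F}$, where
\[
F(K):=\sum_{j,k}\varphi(\theta_j-\theta_k)=\Tr\varphi(\operatorname{ad}K),
\qquad
\varphi(s):=-\log\frac{\sin(s/2)}{s/2}.
\]
We have $\varphi''\geq1/12$ on $(-2\pi,2\pi)$ and $\sum_{j,k}(\theta_j-\theta_k)^2=2d\|K\|_F^2$.
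Since the trace of a convex function of a Hermitian operator is convex, $F(K)-\frac d{12}\|K\|_F^2$ is convex.
Caffarelli's contraction theorem~\cite{Caffarelli} states that a probability density $e^{-F}$ with $F-\frac c2|\cdot|^2$ convex is a $c^{-1/2}$-Lipschitz image of the standard Gaussian.
It applies with $c=d/6$, and $K\mapsto e^{\mathrm iK}$ is $1$-Lipschitz.

To pass to $\operatorname U(d)$, multiply by $e^{\mathrm i\phi}$ with $\phi$ independent and uniform on $[0,2\pi/d]$.
This $\phi$ is an $O(1/d)$-Lipschitz function of one more Gaussian, and $\|e^{\mathrm iK}\|_F=\sqrt d$.
\end{proof}

\begin{lemma}
\label{lem.regular}
For fixed $N$, $h$, and $t$, it holds that $\E\|b_i\|_+\leq C(N,h,t)\,(\E\|\Delta_i\|_2^2)^{1/8}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.haar} and~\eqref{eq.plancherel}, we may realize the initial state and $\xi_0,\ldots,\xi_t$ as $O(1)$-Lipschitz functions of disjoint parts of one standard real Gaussian vector.
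Call a locally Lipschitz function $x$ of this vector \textit{regular} if $\E\|Dx\|_{S_p}^p$ is bounded for every $p$.

Suppose that some regular vectors also have $\E\|\lambda_i(\cdot)\|_p^p$ bounded for every $p$.
Then any product in $\A_i$ of these and their adjoints is regular.
Indeed, each term in the product rule composes one derivative with left and right multiplications and possibly an adjoint, so H\"older's inequality applies.
The required moment bounds hold for $u_i$ by unitarity, and for $w_k$ and $y_i$ by~\eqref{eq.ginibre}.
The exponential is $1$-Lipschitz on skew-Hermitian matrices.
By induction, $u_i$, $w_k$, and $y_i$ are regular at each fixed time.
Then $b_i=\E_t[y_i,y_i,u_i]_i-u_i$ is regular by Jensen's inequality.

Negating the initial state and all of the $\xi_s$ preserves their joint law and negates $b_i$, so $\E b_i=0$.
Now apply~\eqref{eq.clark}, Jensen's inequality, and Lemma~\ref{lem.split}(b), noting that $\|b_i\|_2=\|\Delta_i\|_2$.
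\end{proof}

\section{Controlling the drift by counting solutions}

In this section, we show that $\Delta_i$ is small in mean square.
The general method, in which polynomial iterations are expanded into diagrams, is familiar from universality results for deterministic Fourier and Hadamard matrices~\cite{DLS,GJKP}.
In our setting, each diagram is a system of equations in $G$.

Consider equations of the form $c_0x_1^{\pm1}c_1\cdots x_k^{\pm1}c_k=1$, where the $c$'s are constants in $G$ and the $x$'s are unknowns, not necessarily distinct.
An occurrence of an unknown is a \textit{letter}, which is \textit{positive} or \textit{negative} according to its exponent.
A system of such equations determines a bipartite multigraph, with a vertex for each unknown and each equation, and an edge for each letter.

\begin{lemma}
\label{lem.count}
Suppose a system of $f$ equations with $\ell$ letters has the following properties:
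\begin{itemize}
\item[(i)] its graph is connected;
\item[(ii)] every vertex meets equally many positive and negative letters;
\item[(iii)] a nonempty set of positive letters is marked, and no vertex meets exactly one marked letter.
\end{itemize}
Then the system has at most $n^{\ell/2-f}$ solutions in $G$.
\end{lemma}

\begin{proof}
We induct on $\ell$.
All degrees are positive and even.
If all are at least $4$, then there are at most $\ell/4$ equations and at most $\ell/4\leq\ell/2-f$ unknowns, and we are done.
Otherwise, take a vertex of degree $2$.
It meets one letter of each sign, and neither is marked.

Suppose both letters lead to the same neighbor.
If the vertex is an unknown, treat each of its $n$ values as a constant; this lowers $\ell/2-f$ by $1$.
If it is an equation, discard it; this preserves $\ell/2-f$ and loses no solutions.

Suppose instead that there are two neighbors.
If the vertex is an unknown $x$, write the equation containing its positive letter as $axb=1$, and substitute $x^{-1}=ba$ in the other equation.
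If it is an equation, it has the form $y=cxc'$ for distinct unknowns $x,y$ and constants $c,c'$, and we substitute for $y$ everywhere.
Either way, the two neighbors merge, the remaining letters keep their signs, and both $\ell/2-f$ and the number of solutions are unchanged.

In every case, (i)--(iii) persist and $\ell$ decreases.
\end{proof}

A \textit{monomial} is an expression built from independent standard vectors using the two triple products.
A \textit{polynomial} is a complex linear combination of monomials.
The expressions and their coefficients are not allowed to depend on $G$ or $\omega$.

\begin{lemma}
\label{lem.trace}
Given $j\geq1$ and polynomials $P_r,Q_r,P_r',Q_r'$, the expected complex trace
\[
\E\Tr\prod_{r=1}^jJ^0_{P_r,Q_r}J^1_{P_r',Q_r'}
\]
is bounded in modulus.
\end{lemma}

\begin{proof}
We may assume that all arguments are monomials.
We suppress the factors $\omega'$, which will be bounded by their modulus.
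By~\eqref{eq.triple}, the trace is
\[
n^{-j}\sum\prod_{r=1}^jP_r(g_r)Q_r(g_r)\overline{P_r'(a_r)}\,\overline{Q_r'(c_r)},
\]
summed over the solutions of $g_rc_r^{-1}g_{r+1}a_r^{-1}=1$ for $r=1,\ldots,j$, where $g_{j+1}:=g_1$.
Mark the $2j$ positive letters in these equations.

Expand the monomials from the outside in.
A factor $[x,y,z]_0(g)$ becomes three factors at $g$.
A factor $[x,y,z]_1(g)$ becomes $\frac1nx(a)\overline{y(b)}z(c)$, with three new unknowns and the equation $ab^{-1}cg^{-1}=1$.
For the conjugate of such a factor, we write the equation as $gc^{-1}ba^{-1}=1$.
Define the \textit{charge} of an unknown to be the number of unconjugated factors evaluated at it, minus the number of conjugated ones.
Initially, the charge of each unknown equals the sum of its exponents in the system, and each expansion preserves this equality.

In the end, every factor is a Gaussian entry or its conjugate.
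Wick's formula expresses the expectation as a sum over a bounded number of matchings between unconjugated and conjugated factors.
Each matching identifies the arguments of matched factors, after which every unknown has charge zero.
The resulting system satisfies (i)--(iii) of Lemma~\ref{lem.count}.
If it has $f$ equations, then it has $4f$ letters, and hence at most $n^f$ solutions.
Each solution has weight of modulus $n^{-f}$, so the matching contributes at most $1$ in modulus.
\end{proof}

To apply Lemma~\ref{lem.trace}, we approximate the walks by polynomials.
Call a random vector $x$, defined for every $G$ and $\omega$, \textit{$i$-approximable} if for every $p$, the moment $\E\|\lambda_i(x)\|_p^p$ is bounded, and for every $\eta>0$ there is a polynomial $P$ with
\[
\sup_{G,\omega}\E\|\lambda_i(x-P)\|_p^p\leq\eta.
\]
By H\"older's inequality, this property is preserved by linear combinations and by $[\cdot,\cdot,\cdot]_i$.

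\begin{lemma}
\label{lem.approx}
Realize the initial $U_i$ as the polar factor of $\lambda_i(\xi_{-1-i})$, where $\xi_{-1}$ and $\xi_{-2}$ are further independent standard vectors.
Then at each fixed time $t$, the vector $u_i$ is $i$-approximable by polynomials in $\{\xi_s\}_{s<t}$, and each $w_k$ is both $0$- and $1$-approximable by polynomials in $\{\xi_s\}_{s\leq t}$.
\end{lemma}

\begin{proof}
The polar factor is Haar distributed, as required.
Let $\sigma$ be a uniformly random singular value of $\lambda_i(\xi_{-1-i})$.
By~\eqref{eq.ginibre}, $\E e^{p\sigma}$ is bounded for each $p$.
Also, $\mathbb P\{\sigma\leq\beta\}\to0$ uniformly as $\beta\to0$, since the mean singular value distribution of a block has no atom at zero for any $d_\pi$ and converges to the quarter-circle law as $d_\pi\to\infty$.
Polynomials are dense for the weight $e^{-|s|}$ on the line~\cite[Chapter~VI]{Koosis}, so there is an odd polynomial $\psi$ with $|\psi(s)-\min\{s/\beta,1\}|\leq\beta e^s$ for all $s\geq0$.
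Applying $\psi$ to the singular values produces a linear combination of the monomials $\Xi(\Xi^*\Xi)^k$.
Taking $\beta$ small proves the claim for $u_i$ at time $0$.

Next, we show that every deterministic real-linear $A\colon H\to H$ satisfies
\begin{equation}
\label{eq.nck}
(\E\|\lambda_i(A\xi)\|_p^p)^{1/p}\lesssim\sqrt p\,\|A\|_{S_p}
\qquad(p\geq2).
\end{equation}
Let $\{v_a\}$ be a real orthonormal eigenbasis of $AA^\top$, with $|v_a|=1$ and eigenvalues $c_a$, and put $M_a:=\lambda_i(v_a)/\sqrt2$.
Then $\lambda_i(A\xi)$ is distributed as the Gaussian series with coefficients $\sqrt{c_a}M_a$.
The noncommutative Khintchine inequality~\cite{LPP} bounds the left side of~\eqref{eq.nck} by $O(\sqrt p)$ times the larger of $\|\sum_ac_aM_aM_a^*\|_{p/2}^{1/2}$ and $\|\sum_ac_aM_a^*M_a\|_{p/2}^{1/2}$.
We have $\sum_aM_aM_a^*=I$ and $\tau(M_aM_a^*)=1/(2n)$.
Jensen's inequality, applied in an eigenbasis of the sum, gives
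\[
\tau\Big(\sum_ac_aM_aM_a^*\Big)^{p/2}\leq\frac1{2n}\sum_ac_a^{p/2}=\frac12\|A\|_{S_p}^p.
\]
The other term is similar, and~\eqref{eq.nck} follows.

Now assume the claim for $u_0$ and $u_1$ at time $t$.
Write $w_k=A\xi_t$, where $\pm A$ is a product of $k$ factors $J_i$.
Replace each $u_i$ by a polynomial approximation to obtain $\tilde A$.
Then $\tilde A\xi_t$ is a polynomial, and $A-\tilde A$ is independent of $\xi_t$.
By~\eqref{eq.holder} and H\"older's inequality, $\E\|A-\tilde A\|_{S_p}^p$ can be made uniformly small.
Thus~\eqref{eq.nck} proves the claim for $w_k$, and hence $y_i$ is $i$-approximable.

Finally, $U_i(t+1)=\sum_kh^{k/2}S_i^kU_i/k!$.
Multiplication by $S_i$ corresponds to the map $[y_i,u_i,\cdot]_i$, so each term is $i$-approximable.
By~\eqref{eq.moments}, $(\E\|S_i^kU_i\|_p^p)^{1/p}\leq(C\sqrt{Nkp})^k$ for $k\geq1$, so the series converges uniformly in $G$ and $\omega$.
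This completes the induction.
\end{proof}

\begin{lemma}
\label{lem.flat}
For fixed $N$, $h$, and $t$, it holds that $\E\|\Delta_i\|_2^2\to0$ as $n\to\infty$, uniformly over $G$ and $\omega$.
\end{lemma}

\begin{proof}
The expectation depends only on the law of the walks, so we may use the realization in Lemma~\ref{lem.approx}.
Put $W_k:=\lambda_i(w_k)$ and $D_{kl}:=\E_t[W_kW_l^*]$.
Since $D_{kk}=I$, we have $\Delta_i=\frac1{2N}\sum_{k\neq l}D_{kl}$, where $k$ and $l$ range over the indices in $y_i$.
If $k-l$ is odd, then one of $w_k,w_l$ is linear in $\xi_t$ and the other is conjugate-linear.
Replacing $\xi_t$ by $\mathrm i\xi_t$ then shows that $D_{kl}=0$.
Since $D_{lk}=D_{kl}^*$, it remains to treat $l=k+2j$ with $j\geq1$.

In this case, $w_l=Rw_k$, where $R$ is $(J_0J_1)^j$ or $(J_1J_0)^j$.
Let $w_k'$ and $w_l'$ be built from the same state and an independent copy of $\xi_t$, and put $L:=[w_k',w_l',\cdot]_i$.
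Since $w_k$ is conditionally standard,
\[
\E\|D_{kl}\|_2^2
=\E\,\tau(W_k'W_l'^*W_lW_k^*)
=\E\langle LRw_k,w_k\rangle
=\tfrac1n\E\Tr(LR).
\]
The product $R$ either begins or ends with $J_i$, and we can absorb $L$ into that factor using $\Tr(LR)=\Tr(RL)$ and
\[
LJ_i=J^i_{[w_k',w_l',u_i]_i,\,u_i},
\qquad
J_iL=J^i_{u_i,\,[w_l',w_k',u_i]_i}.
\]
Cycling a conjugate-linear factor only conjugates the trace.
So up to conjugation, $\Tr(LR)$ has the form in Lemma~\ref{lem.trace}, except that the arguments of each $J^0$ are $0$-approximable and those of each $J^1$ are $1$-approximable.
Given $\eta>0$, replace them by polynomials so that $\frac1n\E\Tr(LR)$ changes by at most $\eta$ for every $G$ and $\omega$.
This is possible by~\eqref{eq.holder} and H\"older's inequality.
Lemma~\ref{lem.trace} then gives $\E\|D_{kl}\|_2^2\leq\eta+C(\eta,N,h,t)/n$.
\end{proof}

\section{An application to sharp group discrepancy}

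We can now show that the two walks come close.

\begin{lemma}
\label{lem.close}
Take $h:=N^{-6}$ and $T:=\lceil2h^{-1}\log N\rceil$.
If $n$ is sufficiently large in terms of $N$, then
\[
\E\|u_0(T)-u_1(T)\|_+\lesssim N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\theta:=1-h/2$.
Conditioned on the past, $S_i$ is symmetrically distributed, and $|S_i|^2=Y_iY_i^*$.
Hence
\[
\E_t\exp(\sqrt h\,S_i)=\E_t\cos(\sqrt h\,|S_i|)=\theta I-\tfrac h2\Delta_i+E_i,
\]
where $\|E_i\|\lesssim h^2N^2$ by applying~\eqref{eq.moments} in each block.
Put $r_i:=\lambda_i^{-1}(E_iU_i)$ and
\[
Z_i:=(\exp(\sqrt h\,S_i)-I-\sqrt h\,S_i)U_i,
\qquad
m_i:=\lambda_i^{-1}(Z_i-\E_tZ_i).
\]
Then
\[
u_i(t+1)=\theta u_i+\sqrt h\,y_i+m_i-\tfrac h2b_i+r_i.
\]
Subtracting these recursions and using~\eqref{eq.tangent}, we find that $u_0(T)-u_1(T)$ equals
\[
\theta^T\big(u_0(0)-u_1(0)\big)
+\sum_{t=0}^{T-1}\theta^{T-1-t}\bigg(\sqrt{\tfrac h{2N}}(w_0-w_{2N})+(m_0-m_1)-\tfrac h2(b_0-b_1)+(r_0-r_1)\bigg),
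\]
with each summand evaluated at time $t$.
We bound the five contributions in turn, using $h\sum_{k\geq0}\theta^k=2$.

First, the initial term has norm at most $2\theta^T\leq2/N$.

Second, for each fixed $k$, the vector $w_k(t)$ is standard and independent of the past.
Thus $\sum_t\theta^{T-1-t}\sqrt h\,w_k(t)$ is distributed as $c\xi$ with $c^2\leq2$.
By~\eqref{eq.gaussian}, the terms involving $w_0$ and $w_{2N}$ have expected norm $\lesssim N^{-1/2}$.

Third, conditioned on the past, $m_i$ is a centered $O(\sqrt{Nh})$-Lipschitz function of $\xi_t$, and $\E\|m_i\|_2^2\lesssim h^2N^2$ by~\eqref{eq.moments}.
Realize $\xi_t$ as $\sqrt{T/2}$ times the increment of a Brownian motion over $[t/T,(t+1)/T]$, and apply~\eqref{eq.clark} on each such interval.
This writes $\sum_t\theta^{T-1-t}m_i(t)$ as a stochastic integral over $[0,1]$ whose integrand has norm $\lesssim\sqrt{NhT}$.
Its second moment is $\lesssim Th^2N^2$.
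By Lemma~\ref{lem.split}(a), its expected norm is
\[
\lesssim(N^3h^3T^2)^{1/4}\lesssim(N^{-3}\log^2N)^{1/4}\lesssim N^{-1/2}.
\]

Fourth, Lemmas~\ref{lem.regular} and~\ref{lem.flat} give $\E\|b_i(t)\|_+\to0$ uniformly as $n\to\infty$ for each of the finitely many $t<T$.

Finally, the terms $r_i$ contribute $\lesssim hN^2=N^{-4}$.
\end{proof}

The last ingredient is the standard passage from hereditary to linear discrepancy~\cite{LSV}.

\begin{lemma}
\label{lem.round}
Suppose that for each $g\in G$, the number $x(g)$ lies on a segment in $\C$ of length at most $\eta$.
Then one can choose an endpoint $z(g)$ of each segment so that $\|\lambda_1(z-x)\|\lesssim\eta$.
\end{lemma}

\begin{proof}
A complex $n\times n$ matrix embeds real-linearly and isometrically into the real symmetric matrices of order $4n$.
After padding with zero matrices, Proposition~\ref{prop.spencer} therefore gives, for each $v\in H$, signs $s(g)$ such that $\|\lambda_1(sv)\|\lesssim\max_g|v(g)|$.

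Parameterize each segment by $[0,1]$, and suppose first that all parameters are multiples of $2^{-k}$.
Move those that are odd multiples by $\pm2^{-k}$, choosing signs as above.
This costs $\lesssim2^{-k}\eta$, and it leaves multiples of $2^{-(k-1)}$.
Iterating gives a total cost $\lesssim\eta$.
The general case follows by taking a limit, since there are finitely many choices of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix $\delta\in(0,1/2)$.
By Lemma~\ref{lem.close} with $N$ large, every sufficiently large $G$ admits $u_0,u_1$ such that $\lambda_i(u_i)$ is unitary and $u_0-u_1=x_0+x_1$ with $\|\lambda_i(x_i)\|\leq\delta$.
Put
\[
x:=\frac{u_0-x_0}{1+\delta}=\frac{u_1+x_1}{1+\delta}.
\]
The first expression gives $1-2\delta\leq|x(g)|\leq1$, so $x(g)$ is the midpoint of a chord of the unit circle of length at most $4\sqrt\delta$.
The second gives $\|\lambda_1(x)-\lambda_1(u_1)\|\leq2\delta$.
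Lemma~\ref{lem.round} now delivers a unimodular $z$ with
\[
\|\lambda_1(z)-\lambda_1(u_1)\|\lesssim\sqrt\delta.
\]
Since $\lambda_1(u_1)$ is unitary, every singular value of $\lambda_1(z)$ is $1+O(\sqrt\delta)$.
Taking $\delta$ small proves the main claim, uniformly in $\omega$.

For (a), rescale the image of the identity element to be $I$, and let $\omega$ be the cocycle of the given representation.
Each of its irreducible constituents occurs in the $\omega$-twisted regular representation, which we have just treated.

For (b), the number $\cos(\pi/q)z_g$ lies on the incircle of the polygon spanned by the $q$th roots of unity.
The tangent line at this point meets the polygon in a segment of length at most $2\pi/q$, with endpoints on the boundary.
Apply Lemma~\ref{lem.round} to move to the boundary, and apply it again to move along an edge to a vertex.
Together with the scaling, these steps change $\lambda_1(z)$ by $O(1/q)$ in norm.
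\end{proof}

\section{Discussion}

In this paper, we showed that every large finite group carries a unimodular Cayley matrix that is nearly a multiple of a unitary.
Unlike the norm of the Gaussian Cayley matrix, the optimal norm is asymptotically independent of the degrees of the irreducible representations.

It would be interesting to know whether Theorem~\ref{thm.main} holds for signs.
Our method does not address this, since $\{\pm1\}^G$ has no tangent directions.
By contrast, the torus and the unitary group of $\A_1$ each have half the real dimension of $\C^G$, and the coupling relies on this.
In view of~\cite{OpenAI,Schmidt}, we expect that a solution for signs would need to use the structure of the group.

We also do not know whether one can take $\epsilon=0$, that is, whether every finite group admits an invariant complex Hadamard matrix.
A first step would be a reasonable bound on $n_0$, which we have not attempted to extract from the approximations in Lemma~\ref{lem.approx}.

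Finally, the multiplication of $G$ enters the proof only through Lemma~\ref{lem.trace}.
The other steps apply to any orthonormal basis of unitaries in a finite-dimensional $C^*$-algebra with its normalized regular trace.
Extending that one lemma would therefore give the sharp constant for all such bases.

\end{document}
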